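# Inverse theorems for masking diffusion: Latent hierarchies from the unmasking growth density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unmasking growth complexity (UGC) density records where along the reveal path a masking diffusion sampler incurs its discretization error. In examples of hierarchical mixtures, it has one mode per level. We prove a converse that holds for every distribution. If the density is small at a single reveal time, then some partition of the data can be decoded from the masked vector, and given this partition the revealed coordinates are jointly close to independent. The error is linear in the density, with no dependence on the dimension or the alphabet, and the partitions from different valleys form a tree. An entropic version shows that this tree is essentially unique, and that the weighted mass of each mode equals the information in the corresponding level. For sampling, we show that bounded discretization error in $o(d)$ steps forces such a hierarchy, and that under approximate tensorization of entropy, optimizing the schedule gains at most a factor $O(\log d)$. The main tool is an entropy inequality for one sweep of the Gibbs sampler.

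## 1 Introduction

Drawing samples from a distribution on a large discrete product space is a basic task in statistics and generative modeling. Masking diffusion generates a vector $Z\in\mathcal A^d$ by filling in random batches of coordinates, each coordinate being drawn from its own posterior marginal. Its error comes from ignoring dependence within a batch. Wainwright [Wai26a] showed that this error is governed by a density on the reveal path, the *UGC density*. By taking long steps where the density is small, a sampler can save a factor as large as $\widetilde\Omega(\sqrt d)$.

The same paper computes the density for some hierarchical mixtures and finds one mode per level, with valleys in between [Wai26a, Figure 3]. It suggests estimating the density on real data as a descriptive tool. Interpreting such an estimate requires an implication in the opposite direction, and it is not obvious that one exists. The density depends only on average subset entropies, and information shared by random variables need not be carried by any common variable [GK73].

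### 1.1 Overview

We address two questions.

> **Q1:** Does every valley of the UGC density come from a level of a hierarchical mixture?
>
> **Q2:** What must a distribution look like in order to benefit from long unmasking steps?

The answer to **Q1** is yes. Theorem 1 converts the value of the density at one point into a partition of the data, with an error of optimal order. Theorem 2 gives an entropic counterpart that, for a fixed alphabet, remains informative when the density is merely $o(d)$. Theorem 3 assembles the levels into a canonical hierarchy and reads off their information content from the modes. None of these results makes a structural assumption on the law of $Z$.

For **Q2**, we obtain two necessary conditions. Bounded discretization error in a sublinear number of steps requires hierarchical structure at every reveal time (Corollary 1). A super-logarithmic gain from scheduling requires approximate tensorization of entropy to fail (Corollary 2).

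### 1.2 Related work

Information profiles for random-order unmasking were developed by Chen, Cong and Li [CCL25] and by Lavenant and Zanella [LZ25]; see also [SZ26]. The normalization of the density that appears in our bounds is the conditional-information density of Dmitriev, Huang and Wei [DHW26]. Work on speciation and critical windows [BBDM24, LC24, SFW25, CW26], like the examples in [Wai26a, Wai26b], starts from latent structure and derives transitions along the diffusion path. We start from the path and construct the structure.

There are several known ways to decompose a measure into near-products. The pinning lemma [Mon08, RT12] applies to every measure on a fixed alphabet, but its joint independence guarantee covers only $o(\sqrt d)$ coordinates. Arnese and Lacker [AL26] obtain independence of low-dimensional marginals under log-concavity or variance inequalities. Closest to us is Austin's theorem [Aus20]: a measure with dual total correlation $o(d)$ is a low-information mixture of measures that are close to products in transportation distance. That hypothesis bounds an integral of the density over the whole path. Ours concerns one point, and it allows the total and dual total correlations to be of maximal order. Our conclusion concerns the revealed coordinates, and adds that the label is decodable and essentially unique.

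For three variables, any two of which are conditionally independent given the third, the double Markov lemma [CK11] produces a common variable. Makarychev et al. [MMRV02] proved an approximate version for such triples. Proposition 1 is a counterpart for any number of variables, with constants that do not depend on that number. Our two requirements on a level resemble the redundancy and mediation conditions of Wentworth and Lorell [WL25], and our nesting arguments adapt their principle that a mediator determines every redundant variable. The proofs also use the copy construction of Zhang and Yeung [ZY98], and erasure mutual information as a measure of stability [RRTWX16].

## 2 Overview: valleys and latent levels

### 2.1 The reveal process and its density

Let $Z\in\mathcal A^d$, where $\mathcal A$ is finite. The reveal sets $R_t\subseteq[d]$ increase with $t$, are independent of $Z$, and contain each index independently with probability $t$. The vector $X_t$ agrees with $Z$ on $R_t$ and equals $\star$ elsewhere. Entropy $H$ and mutual information $I$ are in nats, and $\lesssim$ hides a universal constant. In an expression such as $\mathbb E H(Z_{R_t})$, the entropy is computed for a fixed set and then averaged.

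Put $g(t)=\mathbb E H(Z_{R_t})$, so that $g'(t)=\sum_i\mathbb E H(Z_i\mid Z_{R_t\setminus i})$. As shown in [Wai26a], the unmasking gain $\mathsf h$ satisfies

$$
\mathsf h(t)=\sum_iH(Z_i)-g'(t),\qquad
\mathsf h'(t)=\sum_{i\ne j}\mathbb E\, I\big(Z_i;Z_j\mid Z_{R_t\setminus\{i,j\}}\big).\tag{1}
$$

With $\lambda=\log\frac t{1-t}$, the UGC density is $\mathsf q(\lambda)=t^2(1-t)^2\mathsf h'(t)$. We work with the rescaled density and cumulative mass

$$
\mathsf c(t):=t^2\mathsf h'(t)=(1+e^\lambda)^2\mathsf q(\lambda),\qquad
\mathsf M(t):=\int_0^tu\,\mathsf h'(u)\,du=\int_{-\infty}^{\lambda}(1+e^y)\,\mathsf q(y)\,dy.
$$

For $t\le 1/2$, the densities $\mathsf c$ and $\mathsf q$ agree within a factor of four.

For a finite-valued random vector $Y$, define

$$
\begin{gathered}
\mathsf{TC}(Y)=\sum_iH(Y_i)-H(Y),\qquad
\mathsf{DTC}(Y)=H(Y)-\sum_iH(Y_i\mid Y_{-i}),\\
\mathsf{Cur}(Y)=\sum_{i\ne j}I(Y_i;Y_j\mid Y_{-\{i,j\}}).
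\end{gathered}
$$

Both $\mathsf{TC}$ and $\mathsf{DTC}$ are nonnegative [Han78], and they sum to $\sum_iI(Y_i;Y_{-i})$. The independent mask indicators contribute nothing to these functionals, so their values at $X_t$ are the averages of their values at $Z_{R_t}$. Hence (1) gives $\mathsf{Cur}(X_t)=\mathsf c(t)$ and, for $s\le t$,

$$
\mathsf{DTC}(X_t\mid X_s)=g(t)-g(s)-(t-s)g'(t)=\int_s^t(u-s)\mathsf h'(u)\,du.\tag{2}
$$

In particular, $\mathsf{DTC}(X_t)=\mathsf M(t)$.

### 2.2 Levels and their defects

A level at time $t$ should be a label that is known by time $t$ and that explains all the dependence visible at time $t$. Each requirement is trivial alone: a constant label meets the first, and the label $Z$ meets the second.

A *partition* is a deterministic function of $Z$. Write $\mathrm{Hel}(P,Q)=\|\sqrt P-\sqrt Q\|_2$, and let $\xi^{[t]}$ be the law of $X_t$ when $Z\sim\xi$.

**Definition 1.** A partition $F$ is an *$\eta$-level at time $t$* if both of the following hold.

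- **(L1)** Some function of $X_t$ equals $F$ with probability at least $1-\eta$.
- **(L2)** There are product laws $\xi_k$ on $\mathcal A^d$ with $\mathbb E\,\mathrm{Hel}^2\big(\mathcal L(X_t\mid F),\xi_F^{[t]}\big)\le\eta$.

We also need a notion that is meaningful for errors larger than one. A *latent* is a finite-valued variable $W$, jointly distributed with $Z$, such that the masks are independent of $(Z,W)$. Its *defect* is

$$
\Delta_W(t):=I(W;Z\mid X_t)+\mathsf{TC}(X_t\mid W)\ \ge 0.
$$

For a partition, the first term equals $H(W\mid X_t)$.

**Lemma 1.** *Every latent satisfies*

$$
\Delta_W(t)=I(W;Z)+t\sum_iH(Z_i\mid W)-g(t)=I(W;Z)-t\sum_iI(W;Z_i)+\int_0^t\mathsf h.\tag{3}
$$

*Consequently $\Delta_W''=\mathsf h'$, and for $p<q$,*

$$
\int_p^q\min\{u-p,\,q-u\}\,\mathsf h'(u)\,du\le\Delta_W(p)+\Delta_W(q).\tag{4}
$$

*Proof.* The two terms of the defect equal $I(W;Z)-g(t)+\mathbb EH(Z_{R_t}\mid W)$ and $t\sum_iH(Z_i\mid W)-\mathbb EH(Z_{R_t}\mid W)$. Adding them and using (1) gives (3). The integral in (4) equals $\Delta_W(p)+\Delta_W(q)-2\Delta_W(\frac{p+q}2)$. ∎

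Inequality (4) is the forward direction: a latent with small defect throughout an interval forces a valley there. Two examples show what a converse can assert.

**Two repeated bits.** Repeat one fair bit $n_1$ times and an independent fair bit $n_2\ll n_1$ times. Then $\mathsf c(t)=(\log 2)\sum_\ell n_\ell(n_\ell-1)t^2(1-t)^{n_\ell-2}$, which is small for $1/n_1\ll t\ll1/n_2$. The level in this valley is the first bit.

**Two codes.** Let $Z_i=(A_i,B_i)$, where $A$ and $B$ are independent uniform Reed–Solomon codewords of dimensions $d/4$ and $3d/4$, over a field of size $\Theta(d)$. The total and dual total correlations are $\Theta(d\log d)$, yet $\mathsf c(1/2)=e^{-\Omega(d)}$. The level at $t=1/2$ is $A$. Given $A$, the full vector is still far from a product, so (L2) must refer to $X_t$ rather than $Z$.

## 3 From valleys to latent hierarchies

### 3.1 A dimension-free inverse theorem

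**Theorem 1 (Valleys are levels).** *There is a universal constant $C$ such that the following hold for every dimension, finite alphabet and law of $Z$.*

*(a) For every $t\in(0,1)$, there is a $C\mathsf c(t)$-level at time $t$. At each earlier time $s$, the same partition is an $\eta$-level with*

$$
\eta=C\Big\{\mathsf c(t)+\int_s^t(u-s)\mathsf h'(u)\,du\Big\}.
$$

*(b) If $F$ and $F'$ are $\eta$-levels at times $s<t$ respectively, then some map $\pi$ satisfies $\mathbb P(F\ne\pi(F'))\le 27\eta/(1-s/t)$.*

*(c) Let $t_1<\dots<t_L$ in $(0,1)$ satisfy $t_\ell/t_{\ell+1}\le\rho<1$. There are partitions $F_1,\dots,F_L$, each refining the previous one, such that $F_\ell$ is an $\eta$-level at time $t_\ell$ with $\eta=\frac C{1-\rho}\sum_{m=1}^L\mathsf c(t_m)$.*

See Section 5.2 for the proof. By part (a), one partition serves for an entire valley. By part (b), any two partitions that do so nearly determine each other.

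**Optimality.** The order $\mathsf c(t)$ in part (a) cannot be improved at any $t$. Fix $t\in(0,1)$, and take two fair bits with correlation $\alpha\to0$, so that $\mathsf c(t)\asymp t^2\alpha^2$. A nontrivial partition has decoding error $\gtrsim(1-t)^2$, because both bits may be masked. The trivial partition has error $\gtrsim t^2\alpha^2$ in (L2), because the law of $Z$ is at total variation distance $\gtrsim\alpha$ from every product.

### 3.2 An entropic inverse theorem

When the modes have mass of order $d$, a valley may have height $o(d)$ without having height $o(1)$. To cover this regime, define the increasing function

$$
\Psi(x):=26\,x\log\big(e+d|\mathcal A|/x\big),\qquad\Psi(0):=0.
$$

**Theorem 2 (Entropic inverse theorem).** *Let $t\in(0,1)$.*

*(a) Some latent satisfies $\Delta_W(t)\le\Psi(\mathsf c(t))$.*

*(b) If $n$ is a positive integer with $1/n\le\min\{t,1-t\}$, then some latent satisfies $\Delta_W(t)\le10\,n\max_{[t,\,t+1/n]}\mathsf c$.*

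See Section 5.3 for the proof. For a fixed alphabet, part (a) turns $\mathsf c(t)=o(d)$ into a defect $o(d)$. Part (b) removes all dependence on $d$ and $\mathcal A$ for valleys of fixed width.

### 3.3 What the modes measure

Fix $\theta\in(0,1/2]$ and times $t_1<\dots<t_L$ such that the intervals $\mathcal I_\ell=[(1-\theta)t_\ell,(1+\theta)t_\ell]$ are disjoint subsets of $(0,1)$.

**Theorem 3 (Canonical hierarchy).** *Let $\varepsilon>0$, and suppose that $\int_{\mathcal I_\ell}u\,\mathsf h'(u)\,du\le\theta\varepsilon$ for every $\ell$. Put $\eta=CL\Psi(\varepsilon)/\theta$, where $C$ is a universal constant. There are latents $W_1,\dots,W_L$, each a function of the next, with the following properties.*

*(a) $\Delta_{W_\ell}\le\eta$ throughout $\mathcal I_\ell$.*

*(b) Their information is determined by the density:*

$$
\big|I(W_\ell;Z)-\mathsf M(t_\ell)\big|\le\eta,\qquad
t_\ell\Big|\sum_iI(W_\ell;Z_i)-\mathsf h(t_\ell)\Big|\le\eta.
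$$

*(c) Suppose that another latent $W'$ has defect at most $\eta'$ on $\mathcal I_\ell$. When it is drawn independently of $W_\ell$ given $Z$,*

$$
I(W';Z\mid W_\ell)+I(W_\ell;Z\mid W')\le\eta+2\eta'/\theta.
$$

*If $\varepsilon\ge1$, the $W_\ell$ can be taken to be nested partitions.*

See Section 5.4 for the proof. The hypothesis is also necessary, up to the logarithm and factors depending on $L$ and $\theta$. Indeed, by (4), conclusion (a) implies that $u\,\mathsf h'(u)$ has integral at most $5\eta/\theta$ over the middle half of $\mathcal I_\ell$.

**Mass and location of a mode.** Subtracting the estimates in part (b) for consecutive valleys gives

$$
I(W_{\ell+1};Z\mid W_\ell)\approx\int_{t_\ell}^{t_{\ell+1}}u\,\mathsf h'(u)\,du,\qquad
\sum_iI(W_{\ell+1};Z_i\mid W_\ell)\approx\int_{t_\ell}^{t_{\ell+1}}\mathsf h'(u)\,du,
$$

with errors at most $2\eta$ and $2\eta/t_\ell$. Thus the weighted mass of a mode is the information added by the next level. Its barycenter is the reveal time at which the informations of the revealed coordinates, counted one at a time, add up to this amount. A narrow mode therefore corresponds to a level that is decoded at its Shannon limit, as in the random mixture and XORSAT examples of [Wai26a].

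## 4 Consequences for sampling schedules

### 4.1 Few steps force a hierarchy

On a grid $t_0<\dots<t_N$, the Bernoulli unmasking sampler has total KL discretization error [Wai26a]

$$
\Gamma=\sum_{j=0}^{N-1}\int_{t_j}^{t_{j+1}}(t_{j+1}-u)\,\mathsf h'(u)\,du.
$$

**Corollary 1.** *Every interval $[p,q]\subseteq[t_0,t_N]$ contains a time $t$ with $\mathsf c(t)\le2q^2N\Gamma/(q-p)^2$.*

*In particular, fix $\mathcal A$, and consider a sequence of laws with grids from $1/d$ to $1-1/d$ such that $N\Gamma=o(d)$. For any fixed $0<s_1<\dots<s_L<1$, there are nested partitions with*

$$
H(F_\ell\mid X_{s_\ell})+\mathsf{TC}(X_{s_\ell}\mid F_\ell)=o(d),\qquad\ell=1,\dots,L.
$$

### 4.2 Tensorization limits the gain from scheduling

Following [Wai26a], let $\ell_d=\log(d-1)$, and measure the gain of an optimized schedule over a single geometric block by

$$
\operatorname{Ratio}(\mathbb P_Z)=\frac{2\ell_d\int_{-\ell_d}^{\ell_d}\mathsf q}{\big(\int_{-\ell_d}^{\ell_d}\sqrt{\mathsf q}\big)^2}.
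$$

Call $\mathbb P_Z$ *$\kappa$-tensorizing* if, after conditioning on any feasible values of any subset of coordinates, every channel output $U$ satisfies

$$
I(U;Z)\le\kappa\sum_iI(U;Z_i\mid Z_{-i}).\tag{5}
$$

This follows from the usual approximate tensorization of entropy for the conditional laws, applied to the functions $z\mapsto\mathbb P(U=u\mid Z=z)$. It holds with $\kappa=O(1)$ for broad classes of high-temperature spin systems [CMT15, CLV21].

**Corollary 2.** *If $d\ge4$ and $\mathbb P_Z$ is $\kappa$-tensorizing and not a product, then $\operatorname{Ratio}(\mathbb P_Z)\le256\,\kappa\log d$.*

See Section 5.5 for the proofs of both corollaries. The factor $\log d$ is attained by independent weakly correlated pairs, for which $\mathsf h'$ is constant.

## 5 Proofs

### 5.1 A stable label from one Gibbs sweep

We say that $V$ is *generated from* $Y$ if it is the output of a channel applied to $Y$ with fresh randomness. For any variables $G,G'$ that do not use this randomness,

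$$
I(V;Y\mid G,G')\le I(V;Y\mid G),\tag{6}
$$

since each side is a conditional entropy of $V$ minus $H(V\mid Y)$. Define the erasure information $J(V;Y)=\sum_iI(V;Y_i\mid Y_{-i})$. Expanding the definitions gives

$$
\mathsf{DTC}(Y\mid V)=\mathsf{DTC}(Y)-I(V;Y)+J(V;Y).\tag{7}
$$

Applying (7) conditionally on $G$, and using (6) and the nonnegativity of $\mathsf{DTC}$, we obtain

$$
I(V;Y\mid G)\le\mathsf{DTC}(Y\mid G)+J(V;Y).\tag{8}
$$

All of our results rest on the following statement.

**Proposition 1.** *Let $Y=(Y_1,\dots,Y_n)$ be finite-valued, and put $\varepsilon=\mathsf{Cur}(Y)$.*

*(a) The output $U$ of one systematic Gibbs sweep started at $Y$ satisfies*

$$
I(U;Y)=\mathsf{DTC}(Y),\qquad\mathsf{DTC}(Y\mid U)=J(U;Y)\le\varepsilon/2.
$$

*(b) There is a finite-valued $V$, generated from $Y$, such that*

$$
J(V;Y)\le\tfrac32\varepsilon,\qquad
\sum_iI(Y_i;Y_{-i}\mid V)\le2\varepsilon,\qquad
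0\le I(V;Y)-\mathsf{DTC}(Y)\le\tfrac32\varepsilon.\tag{9}
$$

The middle bound in (9) controls both $\mathsf{TC}(Y\mid V)$ and $\mathsf{DTC}(Y\mid V)$.

**Proof of part (a).** Let $P$ be the law of $Y$, with conditionals on null events defined arbitrarily. The sweep is the channel

$$
K(u\mid y)=\prod_{j=1}^nP(u_j\mid u_{<j},y_{>j}).
$$

Each update preserves $P$, so every intermediate state $(U_{\le j},Y_{>j})$ has law $P$. Hence $H(U)=H(Y)$ and $H(U\mid Y)=\sum_jH(Y_j\mid Y_{-j})$. This gives the first identity, and the second follows from (7).

Now fix $i$. Only the factors with $j<i$ involve $y_i$. Removing $y_i$ from the conditioning in those factors produces a probability kernel $K_i(u\mid y_{-i})$. Therefore

$$
I(U;Y_i\mid Y_{-i})\le\mathbb E\log\frac{K(U\mid Y)}{K_i(U\mid Y_{-i})}=\sum_{j<i}I(Y_j;Y_i\mid Y_{-\{i,j\}}).
$$

The equality holds because the $j$th log-ratio is a function of $(U_{\le j},Y_{>j})\sim P$. Summing over $i$ gives $J(U;Y)\le\varepsilon/2$.

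**Proof of part (b).** Define $b(s)=\sum_i\mathbb EH(Y_i\mid Y_{R_s\setminus i},U)$, with reveal sets in $[n]$ independent of $(Y,U)$. This function is nonincreasing, and $\int_0^1b=H(Y\mid U)$ by the chain rule in a random order. Thus

$$
b(\tfrac12)-b(1)\le2\Big(\int_0^1b-b(1)\Big)=2\,\mathsf{DTC}(Y\mid U)\le\varepsilon.\tag{10}
$$

Choose an independent uniform subset $S\subseteq[n]$. Given $(Y,U,S)$, independently draw the copies

$$
T\sim\mathcal L(Y_{S^c}\mid Y_S,U),\qquad T'\sim\mathcal L(Y_S\mid Y_{S^c},U),
$$

and set $V=(U,S,T,T')$.

Fix $S$ and $i\in S$. Since $(Y_S,T,U)$ has the law of $(Y_S,Y_{S^c},U)$,

$$
H(Y_i\mid U,T,T')\le H(Y_i\mid Y_{S^c},U).
$$

Given $(Y_{-i},U)$, the copy $T'$ is independent of $(Y_i,T)$. Combining this with (6) yields

$$
I(T,T';Y_i\mid Y_{-i},U)\le I(T;Y_i\mid Y_{S\setminus i},U)=H(Y_i\mid Y_{S\setminus i},U)-H(Y_i\mid Y_{-i},U).
$$

The case $i\notin S$ is symmetric. Given $i\in S$, both $S^c$ and $S\setminus i$ are uniform subsets of $[n]\setminus i$. Averaging over $S$ and summing over $i$ therefore gives

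$$
\sum_iH(Y_i\mid V)\le b(\tfrac12),\qquad
r:=\sum_iI(V;Y_i\mid Y_{-i},U)\le b(\tfrac12)-b(1).
$$

By (10), we have $J(V;Y)=J(U;Y)+r\le\frac32\varepsilon$ and $\sum_iI(Y_i;Y_{-i}\mid V)\le b(\frac12)-b(1)+r\le2\varepsilon$. Finally, $I(V;Y)\ge I(U;Y)=\mathsf{DTC}(Y)$, and (7) gives the remaining upper bound. ∎

### 5.2 Proof of Theorem 1

We use data processing for $\mathrm{Hel}$, together with the standard bounds

$$
\mathrm{TV}\le\mathrm{Hel},\qquad
\mathrm{Hel}^2\le\min\{\mathrm{KL},2\,\mathrm{TV}\},\qquad
Q(E)\le2P(E)+2\,\mathrm{Hel}^2(P,Q).\tag{11}
$$

**Lemma 2.** *Let $F$ be a partition, and let $\Pi(k,x)=w_kQ_k(x)$ be a probability law in which each $Q_k$ is a product on $(\mathcal A\cup\{\star\})^d$. Then (L2) holds with $\eta=4\,\mathrm{Hel}^2(\mathcal L(F,X_t),\Pi)$.*

*Proof.* Let $\xi_{k,i}$ be the $i$th marginal of $Q_k$ conditioned on not being $\star$, chosen arbitrarily if undefined. Under $\Pi$, given the label and reveal set, the revealed symbols are independent with these laws. Form $\Pi'$ by keeping this conditional law and replacing the law of the label and reveal set by $\mathcal L(F,R_t)$. Then $\mathrm{Hel}(\Pi,\Pi')$ is the distance between these two marginals, which is at most $\mathrm{Hel}(\Pi,\mathcal L(F,X_t))$. The quantity in (L2) is $\mathrm{Hel}^2(\mathcal L(F,X_t),\Pi')$, so the triangle inequality finishes the proof. ∎

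#### 5.2.1 Proof of part (a)

Write $X=X_t$ and $\varepsilon=\mathsf c(t)$, and generate $V$ from $X$ as in Proposition 1(b). Let $P_v=\mathcal L(X\mid V=v)$, and let $\bar P_v$ be the product of its marginals.

**A sample identifies its component.** Let $V'$ be a second independent output of the same channel. By (8) and (9), $I(V';X\mid V)\le\frac72\varepsilon$, and the same holds with $V$ and $V'$ exchanged. Comparing both $P_V$ and $P_{V'}$ with $\mathcal L(X\mid V,V')$ gives $\mathbb E\,\mathrm{Hel}^2(P_V,P_{V'})\le14\varepsilon$. Since $V$ and $V'$ are independent given $X$, we can replace $V'$ by a function $\sigma(X)$ without increasing this expectation. Define

$$
\delta(v)=\sum_xP_v(x)\,\mathrm{Hel}^2(P_v,P_{\sigma(x)})+\mathrm{Hel}^2(P_v,\bar P_v).
$$

Since $\mathsf{TC}(X\mid V)\le2\varepsilon$, we have $\mathbb E\,\delta(V)\le16\varepsilon$.

**The components form clusters.** Fix $v,v'$, and put $D=\mathrm{Hel}(P_v,P_{v'})$. For every $x$,

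$$
D^2\le2\,\mathrm{Hel}^2(P_v,P_{\sigma(x)})+2\,\mathrm{Hel}^2(P_{v'},P_{\sigma(x)}).
$$

Integrate against $\min\{P_v,P_{v'}\}$, whose total mass is at least $1-D$. This gives

$$
(1-D)D^2\le2\delta(v)+2\delta(v').\tag{12}
$$

Call $v$ *good* if $\delta(v)\le1/128$. For good pairs, (12) shows that $D\le1/2$ implies $D\le1/4$. Hence $D\le1/2$ is an equivalence relation on the good values. Let $k(v)$ be the class of $v$, with all bad values placed in one additional class.

In each good class $k$, choose $v_k$ minimizing $\delta$, and put $Q_k=\bar P_{v_k}$. For $v$ in this class, (12) gives $\mathrm{Hel}^2(P_v,P_{v_k})\le8\delta(v)$, and so $\mathrm{Hel}^2(P_v,Q_k)\le15\delta(v)$. Give the bad class an arbitrary product law; there the squared distance is at most $2\le256\delta(v)$. Setting $\Pi(k,x)=\mathbb P(k(V)=k)Q_k(x)$, we conclude that

$$
\mathrm{Hel}^2\big(\mathcal L(k(V),X),\Pi\big)\lesssim\varepsilon.\tag{13}
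$$

Next, let $\hat k(x)$ be the class of any good $v$ with $\mathrm{Hel}(P_v,P_{\sigma(x)})\le1/4$. All such $v$ lie in one class. If there is none, define $\hat k(x)$ arbitrarily. Markov's inequality gives

$$
\mathbb P(\hat k(X)\ne k(V))\le\mathbb P(V\text{ is bad})+\mathbb P\big(\mathrm{Hel}(P_V,P_{\sigma(X)})>\tfrac14\big)\lesssim\varepsilon.\tag{14}
$$

**Removing the dependence on the mask.** Let $G$ be either $Z$ or $X_s$. Draw $X'\sim\mathcal L(X\mid G)$, independently of $V$ given $G$. The KL divergence from the law of $(G,V,X)$ to that of $(G,V,X')$ is $I(V;X\mid G)$. By (8), (11) and (14),

$$
\mathbb P(\hat k(X')\ne k(V))\lesssim\varepsilon+\mathsf{DTC}(X\mid G).
$$

Here $\hat k(X')$ is a randomized guess of $k(V)$ based on $G$, so some deterministic function of $G$ achieves the same bound.

For $G=Z$, we have $\mathsf{DTC}(X\mid Z)=0$, and we obtain a partition $F$ with $\mathbb P(F\ne k(V))\lesssim\varepsilon$. Condition (L1) at time $t$ follows from (14). Condition (L2) follows from (11), (13) and Lemma 2.

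Taking $G=X_s$ and using (2) gives (L1) at time $s$. Condition (L2) passes from $t$ to $s$ by data processing.

#### 5.2.2 Proof of parts (b) and (c)

Put $\rho=s/t$. We may obtain $X_s$ by masking $X_t$ outside an independent Bernoulli$(\rho)$ set $S$. Consequently $F$ has decoders $a(X_t)$ and $b(X_s)$, each with error at most $\eta$.

Let $\widetilde{\mathbb P}$ be the law of $(F',X_t,S)$ obtained by replacing $\mathcal L(X_t\mid F')$ with the product in (L2). By (11), $\widetilde{\mathbb P}(a\ne b)\le6\eta$.

Work under $\widetilde{\mathbb P}$, conditionally on $F'$. Let $\phi(X_t)$ be the standard basis vector indexed by $a(X_t)$. Since $X_t$ now has independent coordinates, $\phi$ has an orthogonal decomposition $\sum_{A\subseteq[d]}\phi_A$ [ES81]. Comparing $\phi$ with its best predictor based on $(S,(X_t)_S)$ gives

$$
2\,\widetilde{\mathbb P}(a\ne b\mid F')\ge\sum_{A\ne\emptyset}(1-\rho^{|A|})\|\phi_A\|_2^2\ge(1-\rho)\Big(1-\sum_k\widetilde{\mathbb P}(a=k\mid F')^2\Big).
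$$

Let $\pi(F')$ be the conditionally most likely value of $a$. The last display implies $\widetilde{\mathbb P}(a\ne\pi(F'))\le12\eta/(1-\rho)$. Returning to $\mathbb P$ by (11), we obtain $\mathbb P(F\ne\pi(F'))\le24\eta/(1-\rho)+3\eta$, which proves (b).

For (c), take the partitions $G_\ell$ from part (a), and put $F_\ell=(G_1,\dots,G_\ell)$. Apply (b) to consecutive pairs. Outside an event of probability $\lesssim\sum_m\mathsf c(t_m)/(1-\rho)$, the partition $F_\ell$ equals a fixed injective function of $G_\ell$. This gives (L1) directly, and (L2) by (11) and Lemma 2. ∎

### 5.3 Proof of Theorem 2

#### 5.3.1 Proof of part (a)

Put $\varepsilon=\mathsf c(t)$. If $\varepsilon=0$, then (1) forces $\mathsf h\equiv0$, and a constant latent works. Otherwise, generate $V$ from $X=X_t$ as in Proposition 1(b). Our latent is the channel from $Z$ to $V$, with the mask $R$ used by this channel treated as private randomness. We bound the first expression in (3), which depends only on the law of $(Z,V)$.

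Let $B_i=\mathbf 1\{i\in R\}$. Since $R$ is independent of $Z$,

$$
I(V;Z)\le I(V;Z\mid R)=g(t)-H(Z_R\mid V,R).
$$

Moreover,

$$
2\varepsilon\ge\mathsf{TC}(X\mid V)=\mathsf{TC}(B\mid V)+t\sum_iH(Z_i\mid V,B_i=1)-H(Z_R\mid V,R).
$$

Combining these with (3) gives

$$
\Delta_V(t)\le2\varepsilon+t\sum_i\big\{H(Z_i\mid V)-H(Z_i\mid V,B_i=1)\big\}.\tag{15}
$$

It remains to show that $V$ predicts a hidden coordinate nearly as well as a revealed one.

Fix $i$. Let $P$ be the law of $(X_{-i},Z_i,V)$, and let $P_1$ be its law given $B_i=1$, with expectation $\mathbb E_1$. These laws have the same $(X_{-i},Z_i)$-marginal. Put

$$
\mu=P_1(Z_i\mid X_{-i}),\qquad\nu=P_1(Z_i\mid V),\qquad\omega=P_1(Z_i\mid X_{-i},V).
$$

With $J_i=I(V;X_i\mid X_{-i})$ and $M_i=I(X_i;X_{-i}\mid V)$, we have

$$
t\,\mathrm{KL}(P_1\|P)\le J_i,\qquad
t\,\mathbb E_1\log\frac\omega\mu\le J_i,\qquad
t\,\mathbb E_1\log\frac\omega\nu\le M_i.\tag{16}
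$$

The first bound holds because $J_i=I(V;B_i,Z_i\mid X_{-i})\ge I(V;B_i\mid X_{-i},Z_i)=I(B_i;X_{-i},Z_i,V)$. The other two follow by conditioning on $B_i$, which is a function of $X_i$.

Set

$$
\gamma=\frac{\varepsilon}{d|\mathcal A|},\qquad\Lambda=\log(e+1/\gamma),\qquad f=\log\frac{\mu+\gamma}{\nu+\gamma},
$$

so that $|f|\le\Lambda$. Use $(\nu+\gamma)/(1+\gamma|\mathcal A|)$ as a predictor of $Z_i$ from $V$. Since $\log(\mu+\gamma)$ has the same mean under $P$ and $P_1$, we obtain

$$
H(Z_i\mid V)-H(Z_i\mid V,B_i=1)\le\gamma|\mathcal A|+\mathbb Ef-\mathbb E_1f.\tag{17}
$$

The identity $P-P_1=(\sqrt P-\sqrt{P_1})^2+2\sqrt{P_1}(\sqrt P-\sqrt{P_1})$ and the Cauchy–Schwarz inequality give

$$
\mathbb Ef-\mathbb E_1f\le2\Lambda\,\mathrm{Hel}^2(P,P_1)+\Lambda^{-1}\mathbb E_1f^2.\tag{18}
$$

To bound the last term, let $y=\log(\omega/\mu)$ and $f_1=\log\frac{\omega+\gamma}{\mu+\gamma}$. Since $|f_1|\le\min\{\Lambda,|y|\}$ and $\Lambda\ge1$,

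$$
\Lambda^{-1}f_1^2\le\min\{y^2,|y|\}\le e\,(y-1+e^{-y}).
$$

Because $\mathbb E_1e^{-y}\le1$, (16) yields $t\Lambda^{-1}\mathbb E_1f_1^2\le eJ_i$. The same argument for $f_2=\log\frac{\omega+\gamma}{\nu+\gamma}$ gives the bound $eM_i$. Since $f=f_2-f_1$, it follows that $t\Lambda^{-1}\mathbb E_1f^2\le2e(J_i+M_i)$.

By (9), $\sum_iJ_i\le\frac32\varepsilon$ and $\sum_iM_i\le2\varepsilon$. Combining (15)–(18), we conclude that

$$
\Delta_V(t)\le2\varepsilon+\varepsilon+3\Lambda\varepsilon+7e\,\varepsilon\le26\Lambda\varepsilon.
$$

#### 5.3.2 Proof of part (b)

Here we arrange for every coordinate to be revealed to at least one channel. Put $\varepsilon=\max_{[t,t+1/n]}\mathsf c$. For each $A\subseteq[d]$, fix a channel from Proposition 1(b) for the vector $Z_A$, and call its output $V_A$. All outputs below are drawn independently given $Z$.

If $A\subseteq B$, then (6) gives $J(V_A;Z_B)\le J(V_A;Z_A)$. Hence (8) and (9) imply

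$$
I(V_A;Z\mid V_B)\le2\,\mathsf{Cur}(Z_B)+\tfrac32\mathsf{Cur}(Z_A).\tag{19}
$$

The chain rule and the last bound in (9) give

$$
I(V_B;Z\mid V_A)\le I(V_A;Z\mid V_B)+\mathsf{DTC}(Z_B)-\mathsf{DTC}(Z_A)+\tfrac32\mathsf{Cur}(Z_B).\tag{20}
$$

Place the indices independently and uniformly on the circle $\mathbb R/\mathbb Z$. Let $A_j$ be the set of indices in the arc $[j/n,j/n+t)$, and put $W=(V_{A_0},\dots,V_{A_{n-1}})$. We bound the defect on average over the placement.

The sets $A_j$ and $B_j=A_j\cup A_{j+1}$ have the laws of $R_t$ and $R_{t+1/n}$. Also, $\mathsf M(t+1/n)-\mathsf M(t)\le\varepsilon\log2$. By (6), (19) and (20),

$$
\mathbb EI(V_{A_{j+1}};Z\mid V_{A_j})\le\mathbb EI(V_{B_j};Z\mid V_{A_j})+\mathbb EI(V_{A_{j+1}};Z\mid V_{B_j})\le10\varepsilon.
$$

Consequently, $\mathbb EI(W;Z)\le\mathbb EI(V_{A_0};Z_{A_0})+10(n-1)\varepsilon$.

An index $i$ placed in $[j/n,(j+1)/n)$ belongs to $A_j$. Given the position of $i$, this set has the law of $R_t$ conditioned to contain $i$. Therefore

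$$
t\sum_i\mathbb EH(Z_i\mid W)\le\mathbb E\sum_{i\in A_0}H(Z_i\mid V_{A_0})\le\mathbb EH(Z_{A_0}\mid V_{A_0})+2\varepsilon.
$$

Adding the last two bounds and using (3) gives $\mathbb E\Delta_W(t)\le10n\varepsilon$. Some placement attains this bound. ∎

### 5.4 Proof of Theorem 3

**Lemma 3.** *Let $W,G$ be latents that are independent given $Z$. For $s<t$,*

$$
(1-s/t)\,I(W;Z\mid G)\le\Delta_W(s)+\Delta_G(t).
$$

*Proof.* Put $\rho=s/t$. Subadditivity of entropy gives

$$
\mathbb EH(Z_{R_s}\mid G)\le s\sum_iH(Z_i\mid G)=\rho\big\{\mathbb EH(Z_{R_t}\mid G)+\mathsf{TC}(X_t\mid G)\big\}.
$$

By (1), the function $u\mapsto\mathbb EH(Z_{R_u}\mid W,G)$ is concave and vanishes at zero. Its value at $s$ is therefore at least $\rho$ times its value at $t$. Subtracting, we obtain $I(W;X_s\mid G)\le\rho I(W;Z\mid G)+\Delta_G(t)$. By (6), $I(W;Z\mid X_s,G)\le\Delta_W(s)$. The left sides of these two bounds sum to $I(W;Z\mid G)$. ∎

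**Lemma 4.** *For every latent $W$ and time $t$, some partition satisfies $\Delta_F(t)\le\Delta_W(t)+\log(e+d|\mathcal A|)+3$.*

*Proof.* The strong functional representation lemma [LEG18, Theorem 1] represents $W$ as $\phi(Z,\zeta)$, with $\zeta$ independent of $Z$, in such a way that, in bits, $H(W\mid\zeta)\le I(W;Z)+\log_2(I(W;Z)+1)+4$. Average the first expression in (3) over the partitions $\phi(Z,\zeta)$. Then use $H(Z_i\mid W,\zeta)\le H(Z_i\mid W)$ and $I(W;Z)\le d\log|\mathcal A|$. ∎

**One latent per valley.** Put $\psi=2\Psi(\varepsilon)$, and fix $\ell$. The middle half of $\mathcal I_\ell$ has measure at least $\theta$ under $du/u$, so it contains a point $s$ with $\mathsf c(s)\le\varepsilon$. Theorem 2(a) gives a latent $G_\ell$ with $\Delta_{G_\ell}(s)\le\psi$. If $\varepsilon\ge1$, Lemma 4 lets us take $G_\ell$ to be a partition.

Since $\Delta_{G_\ell}''=\mathsf h'$, the slope of the defect varies by at most $2\theta\varepsilon/t_\ell$ on $\mathcal I_\ell$. The defect is nonnegative at both points $s\pm\theta t_\ell/2$. Applying the mean value theorem on each side of $s$ therefore gives

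$$
|\Delta_{G_\ell}'|\le\frac{3\psi}{\theta t_\ell}\quad\text{and}\quad\Delta_{G_\ell}\le6\psi\qquad\text{on }\mathcal I_\ell.\tag{21}
$$

By (3), every latent satisfies

$$
I(W;Z)-\mathsf M(t)=\Delta_W(t)-t\Delta_W'(t),\qquad
\sum_iI(W;Z_i)-\mathsf h(t)=-\Delta_W'(t).
$$

Thus $G_\ell$ satisfies (a) and (b) with error $\lesssim\psi/\theta$.

**Nesting.** Draw the $G_\ell$ independently given $Z$, and set $W_\ell=(G_1,\dots,G_\ell)$. Since $t_m/t_{m+1}\le1-\theta$, the chain rule, (6) and Lemma 3 give

$$
I(W_\ell;Z\mid G_\ell)\le\sum_{m<\ell}I(G_m;Z\mid G_{m+1})\lesssim L\psi/\theta.\tag{22}
$$

By (3),

$$
0\le\Delta_{W_\ell}(t)=\Delta_{G_\ell}(t)+I(W_\ell;Z\mid G_\ell)-t\sum_iI(W_\ell;Z_i\mid G_\ell).\tag{23}
$$

On $\mathcal I_\ell$, both $\Delta_{W_\ell}(t)$ and the subtracted term are therefore $\lesssim L\psi/\theta$. Together with (22), this transfers (a) and (b) from $G_\ell$ to $W_\ell$.

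**Uniqueness.** Apply Lemma 3 at the endpoints of $\mathcal I_\ell$, once in each order. By (21),

$$
I(W';Z\mid G_\ell)+I(G_\ell;Z\mid W')\le2(\eta'+6\psi)/\theta.
$$

By (6), replacing $G_\ell$ with $W_\ell$ cannot increase the first term, and it increases the second by at most the quantity in (22). This proves (c). ∎

### 5.5 Proofs of the corollaries

**Proof of Corollary 1.** Let $w_j$ be the length of $[t_j,t_{j+1}]\cap[p,q]$. Then

$$
\Gamma\ge\frac12\Big(\min_{[p,q]}\mathsf h'\Big)\sum_jw_j^2\ge\frac{(q-p)^2}{2N}\min_{[p,q]}\mathsf h',
$$

which gives the first claim.

If $N\Gamma=o(d)$, apply this bound to intervals around $s_\ell$ whose lengths tend to zero slowly enough. We obtain times $s_\ell+o(1)$ at which $\mathsf c=o(d)$. Theorem 2(a) and Lemma 4 give partitions with defect $o(d)$ at these times. By (3), every defect is $d\log|\mathcal A|$-Lipschitz, so the defects at $s_\ell$ are also $o(d)$. Taking joins as in (22) and (23) makes the partitions nested. ∎

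**Proof of Corollary 2.** Fix $S\subseteq A\subseteq[d]$ and condition on $Z_S$. Let $U$ be the Gibbs sweep for $Y=Z_{A\setminus S}$ under this conditional law. Proposition 1(a), (5) and (6) give

$$
\mathsf{DTC}(Y)=I(U;Z)\le\kappa J(U;Y)\le\tfrac\kappa2\,\mathsf{Cur}(Y).
$$

Average over $Z_S$ and over $(S,A)=(R_s,R_t)$. By (1) and (2), we obtain

$$
\int_s^t(u-s)\mathsf h'(u)\,du\le\frac\kappa2(t-s)^2\,\mathsf h'(t)\qquad\text{for all }s<t.\tag{24}
$$

Take $s=\max\{0,4t-3\}$, and suppose that $u\le t\le(1+u)/2$. If $t\le3/4$, then $(u-s)/(t-s)^2\ge u$ and $1-u\ge1/4$. If $t>3/4$, then $u-s\ge1-u$ and $t-s\le3(1-u)$. In both cases $(u-s)/(t-s)^2\ge u/(9(1-u))$. Hence (24) implies

$$
\mathsf h'(t)\ge\frac2{9\kappa}\int_0^1\frac u{1-u}\,\mathbf 1\Big\{u\le t\le\frac{1+u}2\Big\}\,\mathsf h'(u)\,du.
$$

Minkowski's integral inequality in $L^2(\mathsf h'(u)\,du)$ now yields

$$
\Big(\int_0^1\sqrt{\mathsf h'}\Big)^2\ge\frac1{18\kappa}\int_0^1u(1-u)\mathsf h'(u)\,du=\frac1{18\kappa}\int_{\mathbb R}\mathsf q.
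$$

It remains to handle the endpoints. By (1), $\mathsf h'$ is a nonnegative combination of the functions $t^j(1-t)^{d-2-j}$. Thus $\mathsf h'(t+1/d)\le e\,\mathsf h'(t)$ on $[1-2/d,1-1/d]$, and a symmetric bound holds near zero. Consequently,

$$
\int_0^1\sqrt{\mathsf h'}\le(1+\sqrt e)\int_{1/d}^{1-1/d}\sqrt{\mathsf h'}=(1+\sqrt e)\int_{-\ell_d}^{\ell_d}\sqrt{\mathsf q}.
$$

The claim follows because $18(1+\sqrt e)^2<128$. ∎

## 6 Discussion

We have shown that the link between modes and latent levels holds for all distributions. A valley of the UGC density certifies a level, a level that persists over an interval forces a valley, and the mass between valleys measures the information added by the next level. Estimates of UGC increments, such as those in [Wai26a], can therefore establish that a hierarchy exists without fitting a mixture model.

These results have three limitations. First, we do not know whether the logarithm in Theorem 2(a) is necessary. It is absent from Theorems 1 and 2(b), but we have not proved the entropic bound $\Delta_W(t)\lesssim\mathsf c(t)$ at a single time. Second, the Gibbs sweep needs only one-site conditionals, but our rounding to partitions is an existence argument, and we make no claim about its computational cost. Third, Corollary 1 concerns the summed discretization error, which is only an upper bound on the KL error of the sampler's output.
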